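# Bounded or linear: differential equations for polynomial P-finite sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bostan, Neiger and Yurkevich compute the $N$th term of a C-finite sequence of polynomials in $O(N)$ operations, using a linear differential equation whose order and degree do not depend on $N$. They expected such equations to exist for generic P-finite sequences too. We disprove this and determine exactly when they exist. In characteristic zero, a P-finite sequence of polynomials $u_n(x)$ behaves in one of two ways. Either one operator with coefficients polynomial in $n$ and $x$ annihilates all its terms, or, at each fixed order, its first $N$ terms require degree $\Theta(N)$, even if each term has its own operator. The second case is Zariski-generic among monic recurrences of given order and positive total degree. For rising factorials, and for very general monic recurrences, the least degree at order $\ell$ is exactly $\lfloor \deg u_N/\ell\rfloor$, the worst possible value. These bounds concern differential equations, not arbitrary algorithms.

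## 1 Introduction

The polynomials $(x+1)^n$ are defined by the recurrence $u_{n+1}=(x+1)u_n$. They also satisfy $(x+1)u_n'=nu_n$, which produces a row of Pascal's triangle in linear time. Bostan, Neiger and Yurkevich [4, Thms. 1.1 and 3.1] extended this to every linear recurrence whose coefficients are polynomials in $x$. The term $u_N$ always satisfies a linear differential equation (LDE) of bounded order and degree, and can therefore be computed in $O(N)$ operations.

Now let the coefficients depend on $n$. Throughout, $\mathbb K$ is a field of characteristic zero. A *polynomial P-finite sequence* is a sequence in $\mathbb K[x]$ satisfying

$$p_r(x,n)u_{n+r}+\dots+p_0(x,n)u_n=0,\qquad p_i\in\mathbb K[x,n],\quad p_r\neq0. \tag{1}$$

Hermite, Laguerre and Jacobi polynomials are examples, and all have small LDEs. Another example is the rising factorial $(x)_n=x(x+1)\cdots(x+n-1)$. The authors of [4, §6] expected bounded LDEs to exist for (1), at least generically. This leads to our question:

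*Which polynomial P-finite sequences have small differential equations, and how large are the equations of the others?*

*Main results.* For $f\in\mathbb K[x]$ and $\ell\ge1$, let $D_\ell(f)$ be the least degree of a nonzero operator in $\mathbb K[x]\langle\partial\rangle$ of order at most $\ell$ that annihilates $f$. Here $\partial=d/dx$. An ansatz of degree $D$ has $(\ell+1)(D+1)$ unknowns and $\deg f+D+1$ equations. Hence, for $f\ne0$,

$$D_\ell(f)\le\lfloor \deg f/\ell\rfloor. \tag{2}$$

Since (1) implies $\deg u_n=O(n)$, we always have $D_\ell(u_n)=O(n)$.

**Theorem 1.1.** *Every polynomial P-finite sequence satisfies exactly one of the following.*

*(a) Some nonzero $L\in\mathbb K[n,x]\langle\partial\rangle$ annihilates $u_n$ for all $n$. In this case $u_N$ can be computed in $O(N)$ operations in $\mathbb K$.*

*(b) For every $\ell\geq1$ there is $c_\ell>0$ such that, for large $N$, any $N$ consecutive terms include one with $D_\ell(u_n)\ge c_\ell N$. In particular, $\max_{n\le N}D_\ell(u_n)=\Theta(N)$ for each fixed $\ell$.*

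Theorem 4.3 characterizes case (a) in terms of the minimal recurrence. The next result shows that this case is exceptional, and that (2) is typically an equality.

**Theorem 1.2.** *(i) For all $\ell\ge1$ and $N\ge0$, we have $D_\ell((x)_N)=\lfloor N/\ell\rfloor$.*

*Fix $r,d\ge1$ and $\delta\ge0$. Consider the affine space of recurrences*

$$u_{n+r}=c_{r-1}(x,n)u_{n+r-1}+\dots+c_0(x,n)u_n \tag{3}$$

*with coefficients of total degree at most $d$, together with initial terms of degree at most $\delta$.*

*(ii) Case (b) holds on a dense Zariski-open subset.*

*(iii) Outside a countable union of hypersurfaces defined over $\mathbb Q$, we have, for all $\ell\ge1$ and $N\ge r$,*

$$\deg u_N=\delta+d(N-r+1),\qquad D_\ell(u_N)=\lfloor\deg u_N/\ell\rfloor.$$

The leading coefficient in (3) is $1$ so that all terms are polynomials.

*Previous work.* Hardouin and Singer [9] developed a Galois theory for differential relations among solutions of difference equations, extending Hölder's theorem on the Gamma function. For simple noncommutative Galois groups, they relate such relations to integrability [9, Props. 2.9 and 3.11]. The structure of integrable systems of rank one is described in [5]. It is also well known that the coefficients of $(x)_n$, the Stirling numbers, form a non-holonomic array [7]. These results concern a single identity for the whole sequence. Here the operator may depend on $n$ arbitrarily, and its degree may grow.

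Upper bounds relating order and degree are given in [6, 8]. Kayal, Koiran, Pecatte and Saha [11] use lower bounds on the span of the polynomials $x^if^{(j)}$, for $f$ built from high powers of linear forms. Theorem 1.1 is similar in spirit to the height gap theorems of [3].

*Outline.* Section 2 treats rising factorials. Section 3 shows that a long run of small LDEs forces a structure that persists for all $n$. Section 4 turns that structure into a single operator and proves Theorem 1.1. Section 5 treats generic recurrences.

*Basics of difference systems.* Neither $D_\ell$ nor the existence of $L$ in (a) changes when $\mathbb K$ is extended. Except for the algorithm, we may thus assume that $\mathbb K$ is algebraically closed.

Put $k=\mathbb K(x)$ and $F=k(\nu)$. Let $\mathcal S$ be the ring of *germs* of sequences in $k$, where sequences agreeing for large $n$ are identified. It contains $F$, through $\nu=(n)_n$. It carries the shift $\sigma$ and the derivation $\partial$, also written with a prime.

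A germ is *$\partial$-finite* if its derivatives span a finite-dimensional $F$-space. The operator in (a) exists exactly when $u$ is $\partial$-finite, since a polynomial factor in $n$ takes care of the initial terms. A germ is *split* if it is a finite sum $\sum_i c_i(n)f_i(x)$, with $f_i\in k$ and $c_i$ P-finite with values in $\mathbb K$.

A *solution* of $A\in\mathrm{GL}_m(F)$ is a sequence of vectors with $Y_{n+1}=A(n)Y_n$ for $n\ge n_0$. We always take $n_0$ beyond the integer poles of $A^{\pm1}$ in $\nu$. An *interval* is a set of consecutive integers.

## 2 The case of rising factorials

We turn an LDE into orthogonality relations and then count sign changes. The last step is the classical normality argument for multiple orthogonal polynomials [13].

*Proof of Theorem 1.2(i).* We may assume $N\ge1$ and, changing $x$ into $-x$, work with $f=x(x-1)\cdots(x-N+1)$. Suppose that $L=\sum_{j\le\ell}a_j(x)\partial^j$ is nonzero, has degree at most $D$, and annihilates $f$. By linear algebra we may take its coefficients in $\mathbb Q$. In view of (2), it suffices to prove $N<\ell(D+1)$.

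Let $\rho(t)=e^t(1+e^t)^{-N-1}$. For $-1<x<N$, the beta integral and the reflection formula give

$$\sin(\pi x)\int_{\mathbb R}e^{xt}\rho(t)\,dt=\sin(\pi x)\frac{\Gamma(x+1)\Gamma(N-x)}{N!}=\frac{(-1)^{N+1}\pi}{N!}f(x).$$

The left side is the imaginary part of $\int e^{x(t+\mathrm i\pi)}\rho(t)\,dt$. Applying $L$ and evaluating at an integer $m$ yields

$$\int_{\mathbb R}Q(m,t)e^{mt}\rho(t)\,dt=0\quad(0\le m<N),\qquad Q(x,t)=\sum_j a_j(x)\operatorname{Im}\big((t+\mathrm i\pi)^j\big).$$

For $j\ge1$, the imaginary part of $(t+\mathrm i\pi)^j$ has degree exactly $j-1$. As $L$ has positive order, $Q=\sum_{i\le D}x^iq_i(t)$ is nonzero, and $\deg q_i<\ell$.

Now integrate by parts. There are no boundary terms, because every derivative of $\rho$ is $O(e^t)$ at $-\infty$ and $O(e^{-Nt})$ at $+\infty$. We obtain

$$\int_{\mathbb R}e^{mt}R(t)\,dt=0\quad(0\le m<N),\qquad R=\sum_{i\le D}(-\partial_t)^i(q_i\rho). \tag{4}$$

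The function $R$ is nonzero. Indeed, take the largest $i$ with $q_i\neq0$, and an odd multiple of $\mathrm i\pi$ that is not a root of $q_i$. There $R$ has a pole of order $N+1+i$.

If $R$ changed sign only at $t_1,\dots,t_s$ with $s<N$, then $R(t)\prod_j(e^t-e^{t_j})$ would have nonzero integral, contrary to (4). So $R$ has at least $N$ real zeros.

On the other hand, $e^{-t}(1+e^t)^{N+1+D}R(t)$ has the form $\sum_{i=0}^Db_i(t)e^{it}$, with polynomials $b_i$ of degree less than $\ell$. By Rolle's theorem, a nonzero function of this form has at most $\ell(D+1)-1$ real zeros [14, Part V, Problem 75]. ∎

**Corollary 2.1.** *Write $(x)_N=\sum_jf_jx^j$. Suppose $\sum_{i=0}^sp_i(j)f_{j+i}=0$ for all $j\ge0$, where the polynomials $p_i$ have degree at most $\ell$ and are not all zero. Then $s+\ell>\sqrt N-1$.*

*Proof.* With $\theta=x\partial$, the nonzero operator $\sum_ip_i(\theta)(\theta+i+1)\cdots(\theta+s)\partial^i$ annihilates $(x)_N$. Its order and degree are at most $s+\ell$. ∎

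## 3 Long runs of small equations

In this section, constants depend on the fixed system, and in §3.3 also on $\ell$. They never depend on the solution or the interval.

### 3.1 Solutions of small degree

**Lemma 3.1.** *For each $A\in\mathrm{GL}_m(F)$ there are $C,n_0$ with the following property. Let $H\ge1$. If a solution $(Y_n)_{n\ge n_0}$ has polynomial entries of degree at most $H$ for $CH$ consecutive indices, then its entries are split.*

*Proof.* We first treat the index as an indeterminate. Let $V_0$ be the $\mathbb K(\nu)$-space of vectors in $\mathbb K(\nu)[x]^m$ of degree at most $2H$. Its dimension is $t=m(2H+1)$. Put

$$V_{j+1}=V_0\cap A^{-1}\sigma(V_j).$$

This chain decreases and is constant from its first repetition on. Thus $V=V_t$ satisfies $AV\subseteq\sigma V$, and equality holds by dimension.

Write $A=A_0/a$ with $A_0$ and $a$ polynomial in $x,\nu$. Consider the equations

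$$a(x,\nu+j)X_{j+1}=A_0(x,\nu+j)X_j\quad(0\le j<t),\qquad X_0,\dots,X_t\in V_0.$$

Projection to $X_0$ identifies their solution space with $V$. Comparing coefficients in $x$ gives a matrix $\mathbf M(\nu)$ with $O(H^2)$ columns and entries of bounded degree. Take a basis of its kernel over $\mathbb K[\nu]$. That kernel is a direct summand, so the basis remains independent at every $\nu=n$. Let $R$ be the matrix formed by the $X_0$-components of this basis. Then $AR=\sigma(R)G$, with $G$ invertible over $\mathbb K(\nu)$.

Suppose that $n,\dots,n+t$ lie in the given interval and that $Y_n$ is outside the $k$-span of the columns of $R(n)$. The vectors $x^i(Y_n,\dots,Y_{n+t})$, for $0\le i\le H$, then give $H+1$ additional independent elements of $\ker\mathbf M(n)$. A fixed nonzero minor of $\mathbf M$ of largest size therefore vanishes at $n$ to order at least $H+1$. Its degree is $O(H^2)$, so this happens for only $O(H)$ indices. For large $C$, some $Y_n$ thus lies in the $k$-span of $R(n)$.

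Let $W$ be the $F$-span of the columns of $R$. Let $W(n)$ consist of the values at $\nu=n$ of the vectors of $W$ that have no pole there. From $AW=\sigma W$ we get $A(n)W(n)\subseteq W(n+1)$ for $n\ge n_0$. Hence $Y_n\in W(n)$ for all large $n$, and for large $n$ the space $W(n)$ is spanned by $R(n)$. For a large $n_1$ and some vector $c$ over $k$, this gives

$$Y_n=R(n)G(n-1)\cdots G(n_1)\,c\qquad(n\ge n_1).$$

The entries of the right side are split. ∎

### 3.2 Allowing a scalar factor

We need Lemma 3.1 for solutions that are small only up to a scalar factor. That factor will have few zeros and poles, but their multiplicities may be large. For $\alpha\in\mathbb K$, let $v_\alpha$ be the valuation at $x=\alpha$. The valuation of a vector is the least valuation of its entries.

**Lemma 3.2.** *Fix $A\in\mathrm{GL}_m(F)$ and $\alpha\in\mathbb K$. There are $n_0$ and a finite set $S\subset\mathbb Q$ with the following property. For every nonzero solution $\omega$ in $k^m$, the range $n\ge n_0$ is a union of $O(1)$ intervals, on each of which*

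$$v_\alpha(\omega_n)=sn+s'+O(1)\qquad\text{for some }s\in S,\ s'\in\mathbb Q.$$

*Proof.* Write $v(n)=v_\alpha(\omega_n)$. The differences $v(n+1)-v(n)$ are bounded. A shortest $F$-linear relation among the identity matrix and $A,\sigma(A)A,\dots$ gives

$$\sum_{i=0}^\mu a_i(x,n)\omega_{n+i}=0,\qquad a_0a_\mu\ne0.$$

For large $n$, the valuation $e_i=v_\alpha(a_i(x,n))$ is independent of $n$. The minimum of $e_i+v(n+i)$ is attained at least twice.

Let $(b_i)_{0\le i\le\mu}$ be the greatest convex minorant of $(e_i)$. Its slopes $\lambda_i=b_i-b_{i-1}$ are nondecreasing. Set

$$W(n)=\min_i\big(b_i+v(n+i)\big),\qquad \eta(n)=W(n)-W(n+1).$$

If $i$ attains the minimum $W(n)$, then $\eta(n)\ge\lambda_i$ when $i>0$, and $\eta(n-1)\le\lambda_{i+1}$ when $i<\mu$.

If two indices $i<j$ attain it, then $\eta(n-1)\le\lambda_{i+1}\le\lambda_j\le\eta(n)$. If only $i$ does, then $b_i<e_i$, since otherwise $i$ would also be the unique minimizer of $e_i+v(n+i)$. In that case $0<i<\mu$ and $\lambda_i=\lambda_{i+1}$, so again $\eta(n-1)\le\eta(n)$.

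Thus $\eta$ is nondecreasing. Since $W=v+O(1)$, it takes its values in a fixed finite subset of $\frac1{\mu!}\mathbb Z$. Its level sets are the required intervals. ∎

Call a polynomial vector *primitive* if its entries have no common root. The next proof uses a quantitative form of Abramov's universal denominator [2].

**Proposition 3.3.** *For each $A\in\mathrm{GL}_m(F)$ there are $C,n_0$ with the following property. Write a nonzero solution as $\omega_n=w_nP_n$, with $w_n\in k$ and $P_n$ primitive. Let $h\ge1$. Suppose that, on an interval $I\subset[n_0,\infty)$ of length at least $Ch$, we have $\deg P_n\le h$ and $w_n$ has at most $h$ distinct zeros and poles in $\mathbb K$. Then there are $q\ge1$ and $\lambda_n\in k^*$ such that $(\lambda_n\omega_{qn})_n$ has split entries.*

*Proof.* Scale $\omega$ so that $w_n=1$ at the first point of $I$. This at most doubles the bound on the number of zeros and poles.

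Let $\Sigma$ be the finite set of $\alpha$ such that $x-\alpha$ divides a denominator of $A^{\pm1}$. Let $p(x,\nu)$ be the product of the irreducible factors of these denominators that involve both variables. For $\alpha\notin\Sigma$, the valuation $v_\alpha(w_n)$ can change between $n$ and $n+1$ only if $p(\alpha,n)=0$. There are $O(1)$ such steps, each of bounded size. Thus $|v_\alpha(w_n)|\le e$ for a constant integer $e$.

Choose $J$ so that $p(x,\nu)$ and $p(x,\nu+j)$ are coprime for $j>J$. Put

$$\Delta(x,\nu)=\prod_{j=1}^Jp(x,\nu-j),\qquad T=\big\lceil\sqrt{h|I|}\,\big\rceil.$$

Mark every $T$th point of $I$ and both endpoints. Let $X\subset\mathbb K$ consist of

- the zeros and poles of $w_n$ for marked $n$;
- all $\alpha$ with $p(\alpha,i)=p(\alpha,i+j)=0$ for some integers $i,j$ with $J<j\le T$.

The first group has $O(h|I|/T+h)=O(T)$ elements. The second has $O(T)$ elements by Bézout's theorem.

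Suppose that $\alpha\notin X\cup\Sigma$, that $n\in I$ and that $v_\alpha(w_n)\ne0$. The valuation vanishes at the nearest marked points on either side of $n$. Hence $p(\alpha,i)=p(\alpha,i')=0$ for some $i<n\le i'$ with $i'-i\le T$. Since $\alpha\notin X$, we have $i'-i\le J$, and so $\Delta(\alpha,n)=0$.

It remains to control $\Sigma$. By Lemma 3.2, on a subinterval $I'$ containing a fixed positive proportion of $I$ we have $v_\alpha(w_n)=s_\alpha n+s'_\alpha+O(1)$ for all $\alpha\in\Sigma$. Let $q$ be a common denominator of all possible slopes. For a large constant integer $e'$, put

$$\tau=\prod_{\alpha\in\Sigma}(x-\alpha)^{qs_\alpha},\qquad f=\prod_{\alpha\in X\setminus\Sigma}(x-\alpha)^e\prod_{\alpha\in\Sigma}(x-\alpha)^{e'-\lfloor s'_\alpha\rfloor}.$$

Then $Y_n=f\,\Delta(x,qn)^e\,\tau^{-n}\omega_{qn}$ is a polynomial vector of degree $O(T)$ whenever $qn\in I'$.

The system satisfied by $Y$ depends on $\tau$ but not on $f$, so it belongs to a fixed finite list. When $|I|/h$ is large, so is $|I'|/(qT)$, and Lemma 3.1 applies. ∎

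### 3.3 Wronskians of common solutions

Fix $\ell$ and a polynomial solution $u$ of (1) that is not eventually zero. Shifting the recurrence, we may assume $p_0(x,n)p_r(x,n)\ne0$ for $n\ge n_0$. For a solution $y$, define its *jet*

$$\operatorname{jet}_n(y)=(\mathbf y,\mathbf y',\dots,\mathbf y^{(r\ell)}),\qquad\mathbf y=(y_n,\dots,y_{n+r-1}).$$

It has $m=r(r\ell+1)$ entries. If $A$ is the companion matrix of (1), jets solve the system $\tilde A\in\mathrm{GL}_m(F)$ given by $(\tilde Av)_j=\sum_i\binom jiA^{(j-i)}v_i$.

For $v=(v_0,\dots,v_{r\ell})$, set

$$\pi v=(v_j)_{j<r\ell},\qquad \mathcal Dv=(v_j'-v_{j+1})_{j<r\ell}.$$

The operator $\mathcal D$ kills jets and satisfies $\mathcal D(fv)=f\mathcal Dv+f'\pi v$. By Leibniz's rule, both $\pi$ and $\mathcal D$ intertwine $\tilde A$ with its truncation to the indices $j<r\ell$.

**Proposition 3.4.** *There are $C,n_0$ with the following property. If $D_\ell(u_n)\le D$ for $C(D+1)$ consecutive indices beyond $n_0$, then there are subspaces $U_n\subseteq k^m$, for all $n\ge n_0$, such that:*

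1. *$\operatorname{jet}_n(u)\in U_n$ and $\tilde A(n)U_n=U_{n+1}$;*
2. *$\pi$ is injective on $U_n$, and $\mathcal DU_n\subseteq\pi U_n$;*
3. *for some $q\ge1$, the spaces $U_{qn}$ have Plücker vectors with split entries.*

*Proof.* On the given interval, choose annihilators $L_n$ of degree at most $D$. Left multiplication by a power of $\partial$ makes each order exactly $\ell$ without raising the degree. Let $\Omega=\mathbb K((x-\alpha))$, where $\alpha$ is an ordinary point of all these operators.

For a subinterval $J$, let $Z(J)$ be the $\mathbb K$-space of $\Omega$-valued solutions $(y_n)_{n\ge n_0}$ of (1) with $L_ny_n=0$ for all $n\in J$. It contains $u$, and its dimension is at most $r\ell$ if $|J|\ge r$.

*Choosing a scale.* Let $C_1$ be a large integer and put $h_i=C_1^i(D+r)$. Start with an interval $I$ of length $h_{r\ell}$. If $I$ has length $h_{i+1}$ and contains an interval $J$ of length $h_i$ with $Z(J)\ne Z(I)$, replace $I$ by $J$. Each replacement raises the dimension, so there are fewer than $r\ell$ of them.

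We end with $h\ge D+r$ and $|I|=C_1h$, such that $Z(J)=Z(I)$ for every interval $J\subseteq I$ of length $h$. Choose a basis $y^1,\dots,y^z$ of $Z=Z(I)$ and put

$$\omega_n=\operatorname{jet}_n(y^1)\wedge\dots\wedge\operatorname{jet}_n(y^z).$$

By the Wronskian criterion, these jets are already independent over $\Omega$ when truncated to order $z-1<r\ell$. So $\omega$ is a nonzero solution of $\bigwedge^z\tilde A$.

*Bounding the Wronskian.* The *height* of an element of $k$ is the larger of the degrees of its numerator and denominator. A bounded number of field operations and derivations preserves height $O(h)$.

Take $n$ with $[n,n+h)\subseteq I$. The equations $L_{n+i}y_{n+i}=0$, for $0\le i<r$, form a system $\xi'=B\xi$ of size $r\ell$ and height $O(h)$. It has a full set of solutions in $\Omega$. Among them, $Z$ is cut out by at most $r\ell$ further equations $L_jy_j=0$ with $n\le j<n+h$. Using (1), each becomes $c\,\xi=0$ for a row $c$ of height $O(h)$.

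Close the span of these rows under $c\mapsto c'+cB$, which takes at most $r\ell$ iterations. Their common kernel has a basis matrix $Q$ of height $O(h)$, and it is stable under $\partial-B$. Its span over $\Omega$ is therefore spanned by solutions, namely by $Z$. Thus our basis of $Z$ has the form $Q\Xi$, where $\Xi$ is invertible and $\Xi'=B_1\Xi$ with $B_1$ of height $O(h)$.

Jets are obtained from $\xi$ by a matrix of height $O(h)$, and $(\det\Xi)'=\operatorname{tr}(B_1)\det\Xi$. It follows that $\omega_n=w_nP_n$, where $P_n$ is primitive of degree $O(h)$ and $w_n'/w_n\in k$ has height $O(h)$.

*Conclusion.* Divide $\omega$ by $w_{n_1}$, where $n_1$ is the first point of $I$. Then $\omega_n$ has entries in $k$ for all $n\ge n_0$. For the indices just considered, the new $w_n\in k$ has $O(h)$ distinct zeros and poles, because each is a pole of $w_n'/w_n$. The constants are independent of $C_1$, so Proposition 3.3 applies once $C_1$ is large.

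Let $U_n$ be the subspace with Plücker vector $\omega_n$. Property 3 has just been proved. Properties 1 and 2 hold because $\Omega\otimes U_n$ is spanned by the jets of $Z$, whose truncations are independent. ∎

## 4 From split solutions to a single operator

The spaces $U_n$ involve scalar P-finite sequences, such as harmonic numbers. To reach case (a), we must eliminate them. We use the following standard facts of Picard–Vessiot theory [15, Ch. 1, especially Cor. 1.16 and Prop. 1.20, and Prop. 4.1]; see also [16, §§2–3].

**Fact.** *Let $c_1,\dots,c_s$ be P-finite sequences in $\mathbb K$. For some $t\ge1$, the germs $(c_i(tn))_n$ lie in a $\mathbb K(\nu)$-algebra $\mathcal R$ of $\mathbb K$-valued germs with these properties.*

- *$\mathcal R$ is a domain, $\sigma\mathcal R=\mathcal R$, and $\mathcal R$ has no nonzero proper $\sigma$-stable ideal.*
- *Its fraction field $E$ satisfies $E^\sigma=\mathbb K$.*
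- *A connected linear algebraic group $\Gamma$ over $\mathbb K$ acts rationally on $\mathcal R$ by automorphisms commuting with $\sigma$, and $E^\Gamma=\mathbb K(\nu)$.*

Below, $E$ is such a field, possibly $\mathbb K(\nu)$ itself, and $\mathbb L=E(x)$. Then $\mathbb L^\sigma=k$ and $\mathbb L^\Gamma=F$. By uniqueness of reduced echelon forms, a $\Gamma$-stable subspace of $\mathbb L^m$ is defined over $F$.

### 4.1 Integrable and stationary modules

The *module* of $A\in\mathrm{GL}_m(\mathbb L)$ is $\mathbb L^m$ with the semilinear bijection $\varphi=A^{-1}\sigma$. Submodules are $\varphi$-stable subspaces. A change of basis replaces $A$ by $\sigma(P)^{-1}AP$. A module is *integrable* if it has a connection $\nabla=\partial-B$ commuting with $\varphi$. This means that

$$\sigma(B)A=AB+A'. \tag{5}$$

Let $\mathcal O_E=E\otimes_{\mathbb K}k$ and $\mathcal O=\mathcal O_{\mathbb K(\nu)}$. These are principal ideal domains. The ring $\mathcal O$ consists of the fractions with denominator $a(x)b(\nu)$. We call the primes of $\mathcal O_E$ *mobile*. They are given by the monic irreducible polynomials of $E[x]$ outside $\mathbb K[x]$.

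A $\sigma$-periodic element of $E$ is algebraic over $\mathbb K$, hence lies in $\mathbb K$. So every mobile prime has an infinite $\sigma$-orbit. In particular, if $A\in\mathrm{GL}_m(\mathcal O)$, then any solution $B$ of (5) has entries in $\mathcal O_E$: its set of mobile poles is finite and $\sigma$-stable, hence empty.

Call a module *stationary* if, for each mobile prime $\mathfrak p$ and all large $j$, the product

$$T_j=\sigma^{j-1}(A)\cdots\sigma^{-j}(A)$$

is invertible over the local ring at $\mathfrak p$. Such products underlie van Hoeij's finite singularities [10].

Stationarity is independent of the basis, since $\sigma^{\pm j}(P)$ is invertible at $\mathfrak p$ for large $j$. Taking diagonal blocks shows that it passes to submodules and quotients. A module over $F$ that is stationary over $\mathbb L$ is stationary over $F$, because each mobile prime of $\mathcal O$ lies below one of $\mathcal O_E$.

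**Lemma 4.1.** *An integrable module is stationary, and its composition factors are integrable.*

*Proof.* Equation (5) gives $T_j'=\sigma^j(B)T_j-T_j\sigma^{-j}(B)$. For large $j$, the matrices $\sigma^{\pm j}(B)$ are regular at $\mathfrak p$. Differentiation raises pole orders, so $T_j$ has no pole at $\mathfrak p$. The same argument applies to $T_j^{-1}$.

Now let $S$ be a simple submodule. Put $S_i=S+\nabla S+\dots+\nabla^iS$ and $S_{-1}=0$. These are submodules, and $\nabla^i$ induces a surjective morphism $S\to S_i/S_{i-1}$. Let $j\ge1$ be minimal with $S_j=S_{j-1}$. For $i<j$, these morphisms are isomorphisms.

Define $\theta:S\to S$ by $\nabla^js\equiv\nabla^{j-1}\theta(s)\pmod{S_{j-2}}$. This additive map commutes with $\varphi$, and Leibniz's rule gives $\theta(fs)=f\theta(s)+jf's$. So $\theta/j$ is a connection on $S$. All composition factors of $S_{j-1}$ are isomorphic to $S$. The quotient by $S_{j-1}$ is integrable, and we conclude by induction on the dimension. ∎

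**Lemma 4.2.** *A stationary module over $F$ has a basis in which $A\in\mathrm{GL}_m(\mathcal O)$. The basis can be chosen to extend a basis of any given submodule.*

*Proof.* Stationarity says that the localization of $\varphi^j(\mathcal O^m)$ at $\mathfrak p$ has the same value $\Lambda_{\mathfrak p}$ for all large $|j|$. This value is $\mathcal O_{\mathfrak p}^m$, unless $\mathfrak p$ is a pole of $\sigma^i(A^{\pm1})$ both for some $i\ge0$ and for some $i<0$. Only finitely many primes have that property.

Hence $\Lambda=\bigcap_{\mathfrak p}\Lambda_{\mathfrak p}$ is a free $\mathcal O$-module of rank $m$, and $\varphi\Lambda=\Lambda$. Its intersection with any subspace is a direct summand. Take a basis of $\Lambda$ adapted to that summand. ∎

### 4.2 A criterion for case (a)

The following proof uses the dimension count of Lipshitz [12] and Zeilberger [17].

**Theorem 4.3.** *If a module over $F$ is stationary and its composition factors are integrable, then all entries of its solutions in $\mathcal S^m$ are $\partial$-finite. Conversely, if a P-finite germ $u$ is $\partial$-finite, then the module of its minimal recurrence has both properties.*

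*Proof.* We begin with the converse. If the minimal recurrence has order $s$, then $u,\dots,\sigma^{s-1}u$ are independent over $F$. Complete them to a basis $Y$ of the finite-dimensional span of all $\sigma^i\partial^ju$. Then $\sigma Y=AY$ and $Y'=BY$ for matrices $A,B$ satisfying (5). The module of the minimal recurrence is a quotient of this integrable module, so Lemma 4.1 applies.

For the first assertion, use induction on the length of the module. Apply Lemma 4.2 with a simple submodule, of dimension $m_1$. The system becomes

$$\sigma w=A_1w+A_2y,\qquad \sigma y=A_3y.$$

The entries of $y$ are $\partial$-finite by induction.

Let $\Lambda_j$ be the $\mathcal O$-span of the entries of $y,\dots,y^{(j)}$. Then $\sigma\Lambda_j=\Lambda_j$. For large $j$, the quotient $\Lambda_{j+1}/\Lambda_j$ is torsion. Its support is finite and $\sigma$-stable, so it is zero. Thus $\Lambda=\Lambda_j$ is a free $\mathcal O$-module of finite rank, stable under $\sigma$ and $\partial$.

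Let $\varphi=A_1^{-1}\sigma$, and let $\nabla=\partial-B_1$ commute with it. The entries of $B_1$ lie in $\mathcal O$. Both operators act on $\mathcal S^{m_1}$ and preserve $\Lambda^{m_1}$, which contains $f=(\varphi-1)w$.

In a basis of $\Lambda^{m_1}$, the matrices of $\varphi,\nabla$ and the coordinates of $f$ have entries in $b^{-1}k[\nu]$, for some $b\in\mathbb K[\nu]$. Note that $b'=0$. After multiplication by $b(\nu)^t\prod_{j=0}^tb(\nu+j)$, the coordinates of the vectors

$$\nabla^i\varphi^jf\qquad(0\le i,j\le t)$$

are therefore polynomials in $k[\nu]$ of degree $O(t)$. For large $t$, these $(t+1)^2$ vectors are dependent over $k$. Write the relation as

$$\sum_{i\ge e}L_i(\varphi-1)^if=0,\qquad L_i\in k\langle\nabla\rangle,\quad L_e\ne0.$$

Then $v=L_ew+\sum_{i>e}L_i(\varphi-1)^{i-e-1}f$ is killed by $(\varphi-1)^{e+1}$.

Let $G\in\mathrm{GL}_{m_1}(\mathcal S)$ satisfy $\sigma G=A_1G$. Since $\varphi(G\xi)=G\sigma\xi$, we have $v\in G\,k[\nu]^{m_1}$. Moreover $\nabla G$ is fixed by $\varphi$, so $G'=B_1G+GH$ with $H$ over $k$. Hence the entries of $G$, of $v$ and of $L_ew$ are $\partial$-finite.

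As an operator in $\partial$, $L_e$ has a nonzero scalar leading coefficient. So some derivative of $w$ is an $F$-linear combination of lower derivatives and $\partial$-finite germs. The entries of $w$ are therefore $\partial$-finite. ∎

### 4.3 Descending integrability

**Proposition 4.4.** *Let $Q$ be a simple stationary module over $F$. If the composition factors of $Q_{\mathbb L}=\mathbb L\otimes Q$ are integrable, then $Q$ is integrable over $F$.*

*Proof.* Represent $Q$ by $A\in\mathrm{GL}_m(\mathcal O)$. The sum of the simple submodules of $Q_{\mathbb L}$ is nonzero and $\Gamma$-stable, so it equals $Q_{\mathbb L}$. Thus $Q_{\mathbb L}$ is semisimple, and hence integrable.

The set $\mathcal B$ of solutions of (5) over $\mathbb L$ is an affine space directed by

$$\mathfrak a=\operatorname{End}(Q_{\mathbb L})=\{Z:\sigma(Z)A=AZ\}.$$

This is a finite-dimensional semisimple $k$-algebra. We seek a $\Gamma$-fixed point of $\mathcal B$. Let $\Gamma_u$ be the unipotent radical of $\Gamma$.

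*Step 1: the action is rational.* Each $B\in\mathcal B$ has entries in $E\otimes k$. The elements $c\in\mathcal R$ for which $cB$ has entries in $\mathcal R\otimes k$ form a nonzero ideal. By (5) this ideal is $\sigma$-stable, so it contains $1$. Hence $\mathcal B$ and $\mathfrak a$ consist of matrices over $\mathcal R\otimes k$, on which $\Gamma$ acts rationally.

*Step 2: $\Gamma_u$ acts trivially on $\mathfrak a$.* Its Lie algebra acts on $\mathfrak a$ by $k$-linear derivations that are simultaneously strictly triangular. Every derivation of $\mathfrak a$ is $\operatorname{ad}Z$ for a unique $Z\in[\mathfrak a,\mathfrak a]$, and this $Z$ is nilpotent when $\operatorname{ad}Z$ is.

The $k$-span $\mathfrak n$ of the resulting elements $Z$ is therefore a Lie algebra of nilpotent elements. It is $\Gamma$-stable because $\Gamma_u$ is normal. By Engel's theorem, all sufficiently long products of its elements vanish. So $\mathfrak nQ_{\mathbb L}$ is a proper $\Gamma$-stable submodule, and it must be zero. Thus $\mathfrak n=0$.

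*Step 3: $\Gamma_u$ acts trivially on $\mathcal B$.* Take $B\in\mathcal B$ and $\gamma\in\Gamma_u$. For $Z\in\mathfrak a$, the commutator $[\partial-B,Z]=Z'-[B,Z]$ lies in $\mathfrak a$, so it is fixed by $\gamma$. It follows that $\gamma B-B$ is central in $\mathfrak a$. The center has finitely many $k$-algebra automorphisms, so the connected group $\Gamma$ fixes it pointwise. Hence $\gamma B-B$ lies in the division algebra $\operatorname{End}(Q)$.

Suppose that it is nonzero, and let $Z$ be its inverse. Put $b=\operatorname{tr}(ZB)$. Then

$$\gamma b-b=m,\qquad \sigma b-b=g:=\operatorname{tr}(ZA^{-1}A')\in\mathcal O.$$

We claim that $g\in(\sigma-1)F$. This implies $b\in F+k=F$, contradicting the first identity.

We use Abramov's criterion [1]. An element of $\bar k(\nu)$ lies in $(\sigma-1)\bar k(\nu)$ exactly when, for each $\beta\in\bar k$ and $j\ge1$, its partial fraction coefficients at $(\nu-\beta-i)^{-j}$, $i\in\mathbb Z$, sum to zero. Since $g\in\mathcal O$, these sums vanish for $\beta\notin\mathbb K$.

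As $k[Z]$ is a field, there is $P\in\mathrm{GL}_m(\bar k(\nu))$ such that $Z_0=P^{-1}ZP$ is diagonal with entries in $\bar k$. The matrix $\sigma(P)^{-1}AP$ commutes with $Z_0$. Let $a_\lambda$ be the determinant of its block for the eigenvalue $\lambda$. Differentiating $\sigma(P)^{-1}AP$ gives

$$g=\sum_\lambda\lambda\,\frac{a_\lambda'}{a_\lambda}+(\sigma-1)\operatorname{tr}(Z_0P^{-1}P').$$

A factor $\nu-\beta$ of $a_\lambda$ contributes a multiple of $\beta'/(\nu-\beta)$ to $a_\lambda'/a_\lambda$, and this is zero for $\beta\in\mathbb K$. So Abramov's sums also vanish for $\beta\in\mathbb K$. Thus $g\in(\sigma-1)\bar k(\nu)$, and a $k$-linear projection $\bar k\to k$ proves the claim.

*Step 4: a fixed point.* The $\mathbb K$-affine span of the orbit of $B$ is a finite-dimensional affine subspace of $\mathcal B$. The reductive group $\Gamma/\Gamma_u$ acts on it algebraically, and complete reducibility gives a fixed point. ∎

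### 4.4 Proof of Theorem 1.1

The two cases exclude each other, since the operator in (a) is nonzero for large $n$. Eventually zero sequences satisfy (a). For any other sequence, we show that the hypothesis of Proposition 3.4 implies (a). When (a) fails, the largest value $D$ of $D_\ell(u_n)$ on $N$ consecutive indices then satisfies $C(D+1)>N-n_0$, which is (b).

*Constructing an integrable module.* Take $U_n$ and $q$ from Proposition 3.4. By the Fact, after replacing $q$ by a multiple, the spaces $U_{qn}$ have a Plücker vector $\hat\omega$ with entries in $\mathcal R\otimes k$. The ring generated by $\mathcal R$ and $F$ in $\mathcal S$ is a localization of $\mathcal R\otimes k$, so it embeds in $\mathbb L$. Thus an identity in this ring holds in $\mathbb L$ exactly when it holds for all large $n$.

In particular, $\hat\omega$ is nonzero and satisfies the Plücker relations. It defines a subspace $U\subseteq\mathbb L^m$. This subspace is spanned by the contractions of $\hat\omega$, and membership is expressed by $v\wedge\hat\omega=0$. The same description holds for each $U_{qn}$, and for the truncations.

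Properties 1 and 2 of Proposition 3.4 therefore transfer as follows. The space $U$ is a submodule for the system

$$\tilde A(q\nu+q-1)\cdots\tilde A(q\nu),$$

the map $\pi$ is injective on $U$, and $\mathcal DU\subseteq\pi U$. Hence $\pi^{-1}\mathcal D$ is a connection on $U$ commuting with $\varphi$. So $U$ and all its conjugates $\gamma U$ are integrable.

*Descending to $F$.* The sum of the $\gamma U$ is $\Gamma$-stable, so it equals $\mathbb L\otimes M$ for a submodule $M\subseteq F^m$. It is a quotient of a finite direct sum of integrable modules. By Lemma 4.1, it is stationary with integrable composition factors. Thus $M$ is stationary, and Proposition 4.4 shows that its composition factors are integrable over $F$.

Any $F$-linear form vanishing on $M$ kills the contractions of $\hat\omega$. It therefore kills $\operatorname{jet}_{qn}(u)$ for large $n$. So the coordinates of this jet in a basis of $M$ solve the system of $M$.

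By Theorem 4.3, the germs $(u_{qn+i})_n$ are $\partial$-finite for $i<r$, and then for all $i$ by (1). For $0\le i<q$, substitute $(\nu-i)/q$ for $\nu$ in an annihilator of the $i$th germ. A common left multiple of these $q$ operators annihilates $u$. This proves (a).

*The algorithm.* In case (a) we follow [4, §3.3], over the original field $\mathbb K$. Choose $c$ so that neither $p_r$ nor the leading coefficient of $L$ vanishes identically at $x=c$. Let $N$ be large.

Unrolling (1) modulo $(x-c)^{\operatorname{ord}L}$ gives initial conditions for $u_N$ at $c$ in $O(N)$ operations. The LDE then gives all its Taylor coefficients at $c$ in $O(N)$ operations. From these, any one coefficient in the monomial basis costs $O(N)$.

Finally, unroll the coefficient recurrence given by $L$ at $x=0$. Its order and degree are bounded, so only $O(1)$ coefficients must be supplied in the preceding way. ∎

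## 5 Impact on generic recurrences

For monic recurrences of order one, the classification is explicit.

**Corollary 5.1.** *Let $u_{n+1}=p(x,n)u_n$ with $p\in\mathbb K[x,n]$ and no term equal to zero. Case (a) holds if and only if $p=a(x)b(n)$.*

*Proof.* If an irreducible factor of $p$ involves both variables, it divides every $T_j$. The module is then not stationary, and Theorem 4.3 excludes (a). Otherwise $u_n'/u_n=u_0'/u_0+na'/a$. ∎

At higher order, the following test avoids computing the minimal recurrence.

**Proposition 5.2.** *In (3), suppose that $c_0$ is nonzero, has no nonconstant factor in $\mathbb K[x]$, and satisfies $\deg_xc_0\ge\deg_xc_i$ for all $i$. Then every polynomial solution of unbounded degree is in case (b).*

*Proof.* Suppose that $u$ satisfies (a) and is not eventually zero. Let $A$ be the companion matrix of (3). Let $Y$ be a basis of the $F$-span of the shifts of $u$, with $\sigma Y=A_1Y$. Then $(u,\dots,\sigma^{r-1}u)^{\mathsf T}=PY$, where $P$ has full column rank and $AP=\sigma(P)A_1$.

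By Theorem 4.3 and Lemma 4.2, in some basis $\det A_1$ is a unit $a(x)b(\nu)$ of $\mathcal O$. A change of basis multiplies it by a factor $\sigma(f)/f$. For $\alpha\in\mathbb K\cup\{\infty\}$, the valuation $v_\alpha$ on $F$ is $\sigma$-invariant. So $v_\alpha(\det A_1)=v_\alpha(a)$ in every basis.

For each $\alpha$, choose the basis so that $P$ is integral at $\alpha$ and has an integral left inverse. Then $A_1$ is integral if $A$ is, and $A_1^{-1}$ is integral if $A^{-1}$ is.

At finite $\alpha$, both $A$ and $A^{-1}$ are integral. Hence $v_\alpha(a)=0$, and $a$ is constant. At infinity, $A^{-1}$ is integral by the degree hypothesis. So $A_1^{-1}$ is integral there with determinant of valuation zero, and $A_1$ is integral too. The degrees of the entries of $Y_n$ are thus bounded above, and so is $\deg u_n$. ∎

*Proof of Theorem 1.2(ii).* Require that $x^d$ and $n^d$ occur in $c_0$, that $x^d$ occurs in $c_{r-1}$, and that $\deg u_r=d+\delta$. These conditions define a dense Zariski-open set. By induction, they give $\deg u_N=\delta+d(N-r+1)$ for $N\ge r$. The coefficient of $n^d$ in $c_0$ is a nonzero constant, so $c_0$ has no nonconstant factor in $\mathbb K[x]$. Proposition 5.2 applies. ∎

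*Proof of Theorem 1.2(iii).* Fix $\ell$ and $N\ge r$, and put $m=\delta+d(N-r+1)$. We always have $\deg u_N\le m$. Consider the specialization

$$c_0=\dots=c_{r-2}=0,\qquad c_{r-1}=(x+\delta+dn)_d,\qquad u_{r-1}=(x)_\delta.$$

It gives $u_N=(x)_m$. By part (i), the polynomials $x^iu_N^{(j)}$ with $i<\lfloor m/\ell\rfloor$ and $j\le\ell$ are then linearly independent.

Some maximal minor of their coefficient matrix is therefore a nonzero polynomial over $\mathbb Q$ in the parameters. Outside its zero set, $D_\ell(u_N)\ge\lfloor m/\ell\rfloor$, and (2) gives equality. The case $\ell=1$ also gives $\deg u_N=m$. Take the union of these zero sets over all $\ell$ and $N$. ∎

## 6 Perspectives

*Uniformity in the order.* Theorem 1.2(i) and (iii) are exact for every $\ell$. In Theorem 1.1, the constant $c_\ell$ produced by the proof decreases at least exponentially with $\ell$. We do not know whether $c_\ell$ can always be taken proportional to $1/\ell$, which (2) shows would be optimal.

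*Other linear-time algorithms.* The bounded differential equations behind [4] exist precisely in case (a). This does not exclude linear-time algorithms of a different kind in case (b). A first test is whether the coefficients of $(x)_N$ can be computed in $O(N)$ operations.
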